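# An Almost-Polynomial Lower Bound for Smoothed Online Allocation of Indivisible Resources in Multi-Tier Cloud Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online algorithms for multi-tier clouds are usually designed for divisible resources, although servers and virtual machines come in whole units. We show that whole units can raise the optimal competitive ratio from logarithmic to almost polynomial. With at most $n$ clouds, at most $n$ time slots and $O(\log\log n)$ tiers, every randomized online algorithm for indivisible resources has worst-case ratio $n^{\Omega(1/\log\log n)}$. For every fixed odd number $N\ge3$ of tiers, the ratio is $\exp(\Omega((\log n)^{(N-1)/(N+3)}))$. These bounds need no complexity assumption. They hold on basic instances, which have one service, no capacity limits, no operating cost, fixed reconfiguration prices, and at most one request per edge cloud in each slot. On such instances, divisible resources admit ratio $O(\log n)$. For basic instances with indivisible resources, two tiers and a known horizon $T$, we give a randomized $O(\log n\log^2(nT))$-competitive algorithm. The lower bound uses congestion among simultaneous requests to make a single-commodity flow execute a probabilistic proof.**

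***Index Terms*—Cloud networks, indivisible resources, resource reconfiguration, competitive analysis, lower bounds.**

## I. Introduction

A request to a multi-tier cloud service enters at an edge cloud and travels through intermediate clouds to the core. The operator must hold enough resources along the way and pays whenever an allocation grows. Jiao *et al.* [15] formulated this as a smoothed online optimization problem and gave a competitive algorithm for any number of tiers. Their allocations are real numbers. We ask what can be guaranteed when allocations must be integers.

There are two reasons to expect a polylogarithmic ratio, at least without capacity limits and operating costs. First, the divisible problem is then an online covering program and has ratio $O(\log n)$ [7]. Second, if each slot contains one request, the indivisible problem is online directed Steiner tree, which has a polylogarithmic ratio [9]. The cloud problem adds only that several requests may be present together, each needing its own unit.

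Known lower bounds leave this expectation intact. Hoppenworth *et al.* [14] recently proved a bound of $\exp(\Omega(\sqrt{\log n}))$ for online directed Steiner network, where every request has its own destination. In the cloud problem, requests are interchangeable and any reachable core cloud will do. We make three contributions.

We prove that simultaneous requests alone rule out a polylogarithmic ratio. With at most $n$ clouds and $n$ slots, the randomized ratio is $n^{\Omega(1/\log\log n)}$ for $O(\log\log n)$ tiers, and $\exp(\Omega(\log^{1/3}n))$ already for three tiers. The network and all prices are known in advance, and the algorithm may use unlimited computation. The bounds persist under exact predictions over any fixed window.

We introduce a *congestion switch*, which steers interchangeable requests without destinations, capacity limits or price changes. The set of active edge clouds encodes a prescribed route for each request. Requests that take other links crowd into a few clouds, where serving them requires many units.

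We show that three tiers are necessary in the setting of the lower bound. For two tiers, with zero-one workloads and no capacity limits or operating costs, we give an algorithm whose ratio is polylogarithmic in the network size and the known horizon.

## II. Model Formulation

### A. Models and Notations

*System:* We use the $N$-tier model of [15]. There are $n$ clouds, with edge clouds in tier 1 and core clouds in tier $N$. Each cloud below tier $N$ has links to a subset of the next tier, which expresses the service level agreement. A *resource* $e$ is a cloud or a link. It has an operating price $a_{et}\ge0$ in slot $t$, a reconfiguration price $b_e\ge0$, and possibly a capacity limit.

*Workload:* In slot $t\in\{1,\dots,T\}$, edge cloud $j$ receives $\lambda_{jt}$ requests. The algorithm then chooses allocations $x_{et}\ge0$. It must be possible to route the workload to the core with flow at most $x_{et}$ through each resource $e$.

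### B. Problem Formulation

With $x_{e0}=0$, the objective is to minimize
$$
\sum_t\sum_e\Big(a_{et}x_{et}+b_e[x_{et}-x_{e,t-1}]^+\Big).
$$
Resources are *indivisible* if every $x_{et}$ must be an integer. By flow integrality, each request can then be routed on a single path.

An instance is *basic* if it has no capacity limits, all $a_{et}$ are zero, and all $\lambda_{jt}$ lie in $\{0,1\}$. The network, the prices and $T$ are known in advance. The competitive ratio is the supremum, over workload sequences fixed in advance, of the expected online cost divided by the offline optimum $OPT$. As in [15], there is no additive term.

*Remarks:* The *peak* of a resource is its largest allocation during the run. Every solution pays at least $b_e$ times the peak of each resource $e$. When resources are indivisible, $OPT$ also uses integer allocations.

## III. Lower Bound on Competitiveness

### A. Key Idea

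The offline solution holds the core clouds named by the values of a hidden polynomial. Each phase of the workload discloses one more value. The requests of that phase pass through cheap clouds that together certify consistency between the core and the disclosed value. Core clouds bought earlier by an online algorithm are consistent with few possible values, so it must keep buying new ones.

Such a certificate is sound only if each request visits the clouds prescribed by a random test. Clouds are shared among tests, and a request could leave one along the link of a different test. The congestion switch makes this expensive. The proof has four steps:

- **Step 1:** Construct short chains of tests that certify a value of a polynomial.
- **Step 2:** Turn the chains into a network and a workload with $OPT<2$.
- **Step 3:** Show that short lists of answers can certify few values.
- **Step 4:** Charge the online algorithm for long lists, for deviating requests and for new core clouds.

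Fix integers $m\ge2$ and $L\ge0$, and put
$$
D=2^{m^{L+1}},\qquad r=2L+2,\qquad K=rD,\qquad \eta=\frac1{8rK^2}.
$$
There will be $D$ phases and $r+1$ tiers. The degree parameters are
$$
B_l=4\cdot2^{m^{l-1}}\ (l\ge1),\qquad d_l=2mB_{l+1}\ (l\ge0),\qquad \Delta_0=32m,\qquad \Delta_l=B_l^m\Delta_{l-1}.
$$
Then $d_0=16m$, and $d_l\le B_l^m$ for $l\ge1$ because $8m\le4^m$. Each of $K$, $1/\eta$, $B_{L+1}$ and $\Delta_L+1$ is at most $D^8$.

Let $q$ be a prime between $D^{C_0}$ and $2D^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Write $\mathbb F=\mathbb F_q$, $\mathbb V=\mathbb F^{2m}$ and $Z=(\mathbb F\setminus\{0\})\times\mathbb F$. Degree means total degree unless stated otherwise. We use three known facts.

**(F1)** Distinct polynomials of degree at most $d$ agree on at most a fraction $d/q$ of the points of their space (Schwartz–Zippel).

**(F2)** Suppose each of $s$ random variables is an average of $I$ independent $[0,1]$-valued variables. Then the largest excess of one of them over its mean has expectation at most $\sqrt{\ln s/(2I)}$. This follows from Hoeffding's lemma.

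**(F3)** (Low-degree test [13, Theorem 1.5].) There is an absolute constant $c_0>0$ with the following property. Let $f:\mathbb V\to\mathbb F$, and give each line $\ell$ a polynomial $g_\ell$ of degree at most $d$. For a uniform line $\ell$ and a uniform point $p\in\ell$,
$$
\Pr[f(p)=g_\ell(p)]\le\max_{\deg Q\le d}\ \Pr_{p\in\mathbb V}[f(p)=Q(p)]+2(d/q)^{c_0}.
$$

### B. Chain Design

**Step 1.1:** A *chain* is a sequence of layers. Layer $k$ has a set $C_k$ of *cells*, a set $\Lambda_k$ of *labels* and a *width* $\omega_k$. Every layer except the last also has a set $R_k$ of *choices*. A cell $c\in C_k$ and a choice $\rho\in R_k$ determine a next cell $c\rho\in C_{k+1}$ and a relation $E(c,\rho)\subseteq\Lambda_k\times\Lambda_{k+1}$.

A chain comes with a random *test* $(c_1,\rho_1,c_2,\rho_2,\dots)$, where $c_{k+1}=c_k\rho_k$. The choices in different layers may be dependent. The chain is *regular* if each $(c_k,\rho_k)$ is uniform on $C_k\times R_k$ and the last cell is uniform.

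Suppose each cell is given a list of labels. The lists are *$K$-bounded* if those in layer $k$ have at most $K\omega_k$ labels. A test is *accepted* if its cells have listed labels $\alpha_k$ with $(\alpha_k,\alpha_{k+1})\in E(c_k,\rho_k)$ for all $k$. Such labels form an *accepting path*.

For $o\in\mathbb V$ and $w=(w_1,w_2)\in\mathbb V^2$, define
$$
\psi_{o,w}(z_1,z_2)=o+z_1(w_1+z_2w_2).
$$
Every polynomial $G$ on $\mathbb V$ has a unique representation
$$
G\circ\psi_{o,w}=G(o)+z_1h.\tag{1}
$$
The *quotient* $h$ is bivariate and has degree at most $\deg G$ in each variable. We also use the substitution
$$
\gamma_l(s_1,s_2)=\big(s_1,s_1^{B_l},\dots,s_1^{B_l^{m-1}},\ s_2,s_2^{B_l},\dots,s_2^{B_l^{m-1}}\big)\in\mathbb V.
$$

We define chains $\mathcal S_0,\dots,\mathcal S_L$. The chain $\mathcal S_l$ has $2l+2$ layers. Its last layer, the *output layer*, has cells $Z$, labels $\mathbb F$ and width 1.

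The first layer of $\mathcal S_0$ has one cell and width 1. Its labels are the bivariate polynomials of degree less than $d_0$ in each variable. The test makes a uniform choice $z\in Z$. This choice leads to output cell $z$ and relates each label $g$ to $g(z)$.

The chain $\mathcal S_l$ consists of disjoint copies of $\mathcal S_{l-1}$, one for each $(s,w)\in Z\times\mathbb V^2$, followed by a *table layer* and an output layer. The table layer has cells $\mathbb V$, labels $\mathbb F^2$ and width $q$. The two new transitions are as follows.

- At output cell $z$ of copy $(s,w)$, a choice $\xi\in\mathbb F$ leads to table cell $\psi_{\gamma_l(s),w}(z)$. A label $v'$ is related to $(v+z_1v',\,v+\xi)$ for every $v\in\mathbb F$.
- At a table cell, a choice $(s,\xi)\in Z\times\mathbb F$ leads to output cell $s$. A label $(\alpha,\sigma)$ is related to $\sigma-\xi$.

The test picks $s,w,\xi$ uniformly and independently, runs the test of copy $(s,w)$, and then makes the choices $\xi$ and $(s,\xi)$. The second coordinate of a table label thus carries $v$ through the table under the random mask $\xi$.

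The chain is regular by induction. Indeed, $z_1\ne0$, so the vector $w_1$ makes the table cell uniform and independent of $(s,\xi)$.

**Step 1.2:** Fix distinct points $o_1,\dots,o_D$ of the grid $\{0,\dots,B_{L+1}-1\}^{2m}$, which has at least $D$ points. For a phase $\tau\le D$ and a value $u\in\mathbb F$, define a chain $\mathcal T_{\tau,u}$ as follows.

Take one copy of $\mathcal S_L$ for each $w\in\mathbb V^2$. In the last transition of copy $w$, replace output cell $z$ by the cell $\psi_{o_\tau,w}(z)\in\mathbb V$, and replace its label $v'$ by $u+z_1v'$. The test picks $w$ uniformly and tests that copy.

These chains are regular and have $r$ layers. They all have the same last layer, with cells $\mathbb V$, labels $\mathbb F$ and width 1.

**Lemma 1:** *For all $u_1,\dots,u_D\in\mathbb F$ there is a function $F:\mathbb V\to\mathbb F$ with the following property. Each $\mathcal T_{\tau,u_\tau}$ has 1-bounded lists under which every test is accepted, and in which last-layer cell $p$ has the list $\{F(p)\}$.*

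*Proof:* Let $g$ be bivariate, of degree less than $d_l$ in each variable. We claim that $\mathcal S_l$ has 1-bounded lists that accept every test and have output lists $\{g(s)\}$. For $l=0$, list $g$ in the first cell.

For $l\ge1$, write the exponents of $g$ in base $B_l$. This gives $g=G\circ\gamma_l$ with $\deg G<2mB_l=d_{l-1}$. Give copy $(s,w)$ the lists for the quotient $h$ of $G$ at $(\gamma_l(s),w)$. Give table cell $p$ the list $\{G(p)\}\times\mathbb F$. By (1), an accepting path ending in $h(z)$ continues to $(G(p),g(s)+\xi)$ and then to $g(s)$. This proves the claim.

By interpolation on the grid, there is a polynomial $F$ of degree less than $B_{L+1}$ in each variable with $F(o_\tau)=u_\tau$ for all $\tau$. Its degree is less than $d_L$. In copy $w$ of $\mathcal T_{\tau,u_\tau}$, apply the claim to the quotient of $F$ at $(o_\tau,w)$. □

### C. Network Design

**Step 2.1:** The following lemma constructs the congestion switch. Property (a) keeps requests apart on their prescribed links, and (b) makes them collide on all other links. Property (c) ensures that the correlation introduced by the switch gives little help in passing a test.

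**Lemma 2:** *Let $R$ and $\Lambda$ be nonempty finite sets, and let $M\ge2$. Put $I=\lceil32|\Lambda|/\eta^2\rceil$, and call the elements of $J=R\times\{1,\dots,I\}$ selectors. There are sets $X,Y$ of size $(M|J|)^{O(1)}$ and, for each $j\in J$, a map $\phi_j:X\to Y$ and a partition of $X$ into $j$-bundles, such that:*

*(a) $\phi_j$ maps every $j$-bundle bijectively onto $Y$.*

*(b) For $j'\ne j$, every nonempty fiber of $\phi_{j'}$ within a $j$-bundle has at least $M$ elements.*

*(c) For every $\rho\in R$ and all families $(A_x)_{x\in X}$ and $(A'_y)_{y\in Y}$ of subsets of $\Lambda$,*
$$
\Pr_{x,i}\big[A_x\cap A'_{\phi_{(\rho,i)}(x)}\ne\emptyset\big]\le\Pr_{x,y}\big[A_x\cap A'_y\ne\emptyset\big]+\eta,
$$
*where $x$, $y$ and $i$ are uniform and independent.*

*Proof:* Let $\nu=\lceil8\ln|J|+4\log_2M\rceil$. Assign to the selectors binary words of length $\nu$ at pairwise distance at least $\nu/4$. A greedy choice succeeds, since each word excludes at most a fraction $e^{-\nu/8}$ of all words.

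Let $X$ consist of all sequences of $\nu$ pairs of bits, and let $Y=\{0,1\}^\nu$. The word of $j$ selects one bit from each pair of $x$, giving a string $x|_j\in Y$. A $j$-bundle is obtained by fixing all unselected bits. Put $\phi_j(x)=\pi_j(x|_j)$ for a permutation $\pi_j$ of $Y$.

Property (a) is immediate. Property (b) holds because $\phi_{j'}$ ignores at least $\nu/4$ of the bits that vary within a $j$-bundle.

For (c), fix $\rho$ and choose the $I$ permutations $\pi_{(\rho,i)}$ uniformly and independently. For a fixed family $A'$, define
$$
\Gamma=\mathbb E_x\max_{A\subseteq\Lambda}\Big(\Pr_i\big[A\cap A'_{\phi_{(\rho,i)}(x)}\ne\emptyset\big]-\Pr_y\big[A\cap A'_y\ne\emptyset\big]\Big).
$$
For each $x$, the $I$ images of $x$ are uniform and independent. By (F2), $\mathbb E\Gamma\le\sqrt{|\Lambda|\ln2/(2I)}\le\eta/2$.

A transposition in one permutation affects a fraction $2/|Y|$ of the points $x$, so it changes $\Gamma$ by at most $2/(I|Y|)$. Expose the $I|Y|$ entries of the permutations one at a time. The completions for any two values of the next entry correspond under a transposition. Hence the martingale increments are also at most $2/(I|Y|)$, and Azuma's inequality gives
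$$
\Pr[\Gamma>\eta]\le\exp(-\eta^2I|Y|/32)\le e^{-|\Lambda||Y|}.
$$
There are only $2^{|\Lambda||Y|}$ families $A'$. Some choice of permutations therefore has $\Gamma\le\eta$ for all of them, which implies (c). □

**Step 2.2:** Regard all choice sets $R_k$ as subsets of a set $R$ of size $q^3$. Regard all label sets $\Lambda_k$ as subsets of a set $\Lambda$ of size $q^{d_0^2}$. Apply Lemma 2 with $M=q^4IK$.

The *addresses* of layer $k$ are the elements of
$$
\Omega_k=Y^{k-1}\times X^{r-k}.
$$
For $\kappa\in\Omega_k$ with $k<r$, let $\kappa^j\in\Omega_{k+1}$ result from applying $\phi_j$ to coordinate $k$. A *site* of layer $k$ is a pair $(c,\kappa)\in C_k\times\Omega_k$.

*Clouds:* Each pair $(\tau,u)$ has a *block* built from $\mathcal T_{\tau,u}$. The block has one edge cloud for each site of layer 1. In tier $k+1$ it has a cloud $(c,\kappa,\alpha)$ for each site $(c,\kappa)$ and label $\alpha$ of layer $k$. The clouds of layer $r$ form the core and are shared by all blocks. The blocks are otherwise disjoint.

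*Links:* An edge cloud links to all layer-1 clouds at its site. For $k<r$, each selector $j=(\rho,i)$ with $\rho\in R_k$ contributes the *$j$-links*
$$
(c,\kappa,\alpha)\longrightarrow(c\rho,\kappa^j,\alpha'),\qquad(\alpha,\alpha')\in E(c,\rho).
$$

*Prices:* A cloud of layer $k<r$ has reconfiguration price $1/(K\omega_k|C_k||\Omega_k|)$. A core cloud has price $1/(|C_r||\Omega_r|)$. Links and edge clouds are free.

*Workload:* Draw $u_1,\dots,u_D\in\mathbb F$ uniformly and independently. Phase $\tau$ uses block $(\tau,u_\tau)$. It has one slot, in a fixed order, for every combination of

- an outcome $(c_1,\rho_1,\dots,c_r)$ of the test;
- indices $i_1,\dots,i_{r-1}\le I$, which define selectors $j_k=(\rho_k,i_k)$;
- a $j_k$-bundle $U_k$ for each $k<r$.

In this slot, edge cloud $(c_1,x)$ receives one request for each $x\in U_1\times\dots\times U_{r-1}$. The *intended site* of that request in layer $k$ is $(c_k,\kappa_k)$, where
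$$
\kappa_k=(y_1,\dots,y_{k-1},x_k,\dots,x_{r-1}),\qquad y_k=\phi_{j_k}(x_k).\tag{2}
$$

The sets $\Lambda$, $J$ and $X$ have size $q^{O(m^2)}$. A chain has $q^{O(rm)}$ cells and test outcomes. The numbers of clouds and slots are therefore both at most
$$
q^{O(rm^2)}=2^{O((L+1)m^{L+3})}.\tag{3}
$$

**Lemma 3:** *Every such workload has $OPT<2$.*

*Proof:* Take the lists of Lemma 1. In the $D$ blocks that are used, hold one unit of $(c,\kappa,\alpha)$ whenever $\alpha$ is listed at $c$. Also hold one unit of every free resource.

Route each request through its intended sites along an accepting path. By Lemma 2(a), the requests of one slot have distinct addresses in every layer, so their paths are disjoint. The core costs 1. Each other layer of a used block costs at most $1/K$. The total is at most $1+D(r-1)/K<2$. □

### D. Competitive Analysis

**Theorem 1:** *There is an absolute constant $C$ with the following property. For all integers $m\ge2$ and $L\ge0$, there is a network with $2L+3$ tiers on which every randomized online algorithm for basic instances with indivisible resources has competitive ratio at least $2^{m^{L+1}}/8$. The numbers of clouds and slots are at most $2^{C(L+1)m^{L+3}}$.*

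*In particular, for all sufficiently large $n$, basic instances with at most $n$ clouds and $n$ slots force ratio*

1. *$n^{\Omega(1/\log\log n)}$ with $O(\log\log n)$ tiers;*
2. *$\exp(\Omega((\log n)^{(N-1)/(N+3)}))$ with $N$ tiers, for every fixed odd $N\ge3$.*

*Remarks:* The implied constant in the second statement depends on $N$. A free extra tier extends the bound for $N$ to $N+1$ tiers. Thus, for every $\varepsilon>0$, a network with $O(1/\varepsilon)$ tiers forces ratio $\exp(\Omega(\log^{1-\varepsilon}n))$. The remaining two steps prove the theorem.

**Step 3.1:** We first show that a table of weighted lists is explained by polynomials of small total weight.

**Lemma 4:** *Let $1\le d\le D^8$, and let $\mu:\mathbb V\times\mathbb F\to[0,1]$ satisfy $\sum_v\mu(p,v)\le K$ for all $p$. There are weights $\beta_P\ge0$ on the polynomials $P$ of degree at most $d$ on $\mathbb V$, with total at most $2K$, and numbers $\delta_o(w)\ge0$ with $\mathbb E_w\delta_o(w)\le\eta$ for every $o$, such that*
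$$
\mathbb E_{z\in Z}\,\mu\big(\psi_{o,w}(z),g(z)\big)\le\delta_o(w)+\sum_{P:\,P\circ\psi_{o,w}=g}\beta_P\tag{4}
$$
*for all $o$, all $w$ and all bivariate $g$ of degree at most $d$.*

*Proof:* Write $\operatorname{ag}(P)=\mathbb E_p\,\mu(p,P(p))$. Consider distinct polynomials $P_1,\dots,P_s$ of degree at most $d$. At a point $p$, the sum $\sum_i\mu(p,P_i(p))$ is at most $K$ plus the number of pairs that agree at $p$. By (F1),
$$
\sum_i\operatorname{ag}(P_i)\le K+s^2d/q.\tag{5}
$$
Let $\Pi$ contain the polynomials of degree at most $d$ with $\operatorname{ag}(P)\ge\eta/2$. For $s\le4K/\eta+1$, the right side of (5) is at most $2K$. Hence $|\Pi|\le4K/\eta$ and $\sum_{P\in\Pi}\operatorname{ag}(P)\le2K$. Put $\beta_P=\operatorname{ag}(P)$ on $\Pi$ and $\beta_P=0$ elsewhere.

Obtain $\mu'$ from $\mu$ by setting the entries $(p,P(p))$ to zero for all $P\in\Pi$. Every polynomial of degree at most $d$ has agreement less than $\eta/2$ with $\mu'$. For a line $\ell$, let
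$$
\operatorname{best}(\ell)=\max_{\deg g_\ell\le d}\ \mathbb E_{p\in\ell}\,\mu'(p,g_\ell(p)).
$$

Draw a table $f$ with independent entries. Give each value $v$ of $f(p)$ probability $\mu'(p,v)/K$, and spread the remaining probability uniformly over $\mathbb F$. Apply (F3) to $f$ and the maximizing polynomials $g_\ell$, and take expectations over $f$.

The left side of (F3) has expectation at least $\mathbb E_\ell\operatorname{best}(\ell)/K$. On the right side, there are at most $q^{(d+1)^{2m}}$ polynomials $Q$, each with expected agreement at most $\eta/(2K)+1/q$. By (F2),
$$
\mathbb E_\ell\operatorname{best}(\ell)\le\frac\eta2+K\Big(\frac1q+\frac{(d+1)\sqrt{\ln q}}q+2(d/q)^{c_0}\Big)\le\frac{3\eta}4.
$$

Now write $\psi=\psi_{o,w}$. For $z_1\ne0$, let $\ell_{z_1}$ be the line traced by $\psi(z_1,\cdot)$. If $w_2=0$, set $\operatorname{best}(\ell_{z_1})=1$ instead. Define
$$
\delta_o(w)=\mathbb E_{z_1}\operatorname{best}(\ell_{z_1})+\frac{4d|\Pi|}q+\sum_{P\in\Pi}\Big|\mathbb E_z\,\mu\big(\psi(z),P(\psi(z))\big)-\beta_P\Big|.
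$$
The first term bounds the contribution of $\mu'$ to the left side of (4). If $P\circ\psi\ne g$, these two polynomials have degree at most $2d$ and agree on at most a fraction $4d/q$ of $Z$. The second term therefore covers all such $P\in\Pi$. The third term and the weights $\beta_P$ cover the others. This proves (4).

For fixed $z_1\ne0$ and random $w$, the points $\psi(z_1,z_2)$ with $z_2\in\mathbb F$ are uniform and pairwise independent. Each absolute value above thus has mean at most $q^{-1/2}$. Given $w_2\ne0$, the line $\ell_{z_1}$ is uniform. Hence
$$
\mathbb E_w\delta_o(w)\le\frac{3\eta}4+q^{-2m}+|\Pi|\big(4d/q+q^{-1/2}\big)\le\eta.\qquad\square
$$

**Step 3.2:** We carry this conclusion through the recursion. The total weight stays at most $2K$, and the errors only add. This is why a field of size polynomial in $D$ suffices for every $L$.

**Lemma 5:** *Fix $K$-bounded lists on $\mathcal S_l$. There are weights $\theta_g\in[0,1]$ on the bivariate polynomials of degree at most $\Delta_l$, with total at most $2K$, with the following property. For every family $(A(s))_{s\in Z}$ of subsets of $\mathbb F$, the probability that the test has an accepting path ending in a label of $A(s)$, where $s$ is its output cell, is at most*
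$$
\sum_g\theta_g\Pr_{s\in Z}[g(s)\in A(s)]+2lK^2\eta.
$$

*Proof:* For $l=0$, give weight 1 to each polynomial listed in the first cell and use a union bound.

Let $l\ge1$. Let $\mu(p,v)$ be the fraction of $\sigma\in\mathbb F$ for which $(v,\sigma)$ is listed at table cell $p$. The table has width $q$, so $\sum_v\mu(p,v)\le K$. Apply Lemma 4 with $d=\Delta_{l-1}+1$, and put
$$
\theta_g=\min\Big\{1,\sum_{P:\,P\circ\gamma_l=g}\beta_P\Big\}.
$$
These weights have total at most $2K$. They are supported on degrees at most $dB_l^{m-1}\le\Delta_l$.

We may assume that $A(s)$ is contained in the list of $s$, so that $|A(s)|\le K$. Fix $s,w,\xi$ and write $\psi=\psi_{\gamma_l(s),w}$. The event in question occurs exactly when copy $(s,w)$ has an accepting path ending in
$$
A'(z)=\{v':(v+z_1v',\,v+\xi)\text{ is listed at }\psi(z)\text{ for some }v\in A(s)\}.
$$
Let $\theta'$ be the weights of that copy given by induction. They do not depend on $\xi$. A union bound over $v$ and an average over $\xi$ bound the probability, given $s$ and $w$, by
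$$
\sum_{v\in A(s)}\sum_h\theta'_h\,\mathbb E_z\,\mu\big(\psi(z),v+z_1h(z)\big)+2(l-1)K^2\eta.
$$

Apply (4) to each term. The error terms total at most $2K^2\delta_{\gamma_l(s)}(w)$. By (1), each $P$ occurs for at most one pair $(v,h)$, and then $v=P(\gamma_l(s))$. Its coefficient $\theta'_h$ is at most 1. Averaging over $w$, the probability given $s$ is at most
$$
\sum_{P:\,P(\gamma_l(s))\in A(s)}\beta_P+2lK^2\eta.
$$
The sum may be replaced by $\sum_{g:\,g(s)\in A(s)}\theta_g$, because either the two sums are equal or the latter is at least 1. Averaging over $s$ completes the induction. □

**Lemma 6:** *Fix $\tau$ and $K$-bounded lists on the common last layer. There are numbers $\epsilon(u)$ with $\mathbb E_{u\in\mathbb F}\,\epsilon(u)\le3/8$ such that, for every $u$ and all $K$-bounded lists on the other layers, the test of $\mathcal T_{\tau,u}$ is accepted with probability at most $\epsilon(u)$.*

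*Proof:* Let $\mu$ be the indicator of the last-layer lists, and apply Lemma 4 with $d=\Delta_L+1$.

In copy $w$, give output cell $z$ the labels $v'$ for which $u+z_1v'$ is listed at $\psi_{o_\tau,w}(z)$. There are at most $K$ of them because $z_1\ne0$. By Lemma 5, this copy accepts with probability at most
$$
\sum_h\theta_h\,\mathbb E_z\,\mu\big(\psi_{o_\tau,w}(z),u+z_1h(z)\big)+2LK^2\eta.
$$
Applying (4) as before and averaging over $w$ gives the bound
$$
\epsilon(u)=\sum_{P:\,P(o_\tau)=u}\beta_P+2K\eta+2LK^2\eta.
$$
Its mean is at most $2K/q+2K\eta+2LK^2\eta\le3/8$. □

**Step 4.1:** Fix a deterministic online algorithm and the values $u_1,\dots,u_D$. For every slot, fix an integral routing within the algorithm's allocations.

Let $COST_\tau$ be the price of the peaks in block $(\tau,u_\tau)$, excluding the core. Let $COST_{core}$ be the price of the peaks in the core. The algorithm pays at least $COST_{core}+\sum_\tau COST_\tau$.

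Consider phase $\tau$. For a site of its block, let $\operatorname{pk}(c,\kappa)$ be the sum of the peaks of the clouds at that site. Let $\chi_k$ be the average of $\operatorname{pk}/\omega_k$ over the sites of layer $k$. By the choice of prices,
$$
\frac1K\sum_{k=1}^r\chi_k=COST_\tau+\frac{COST_{core}}K.\tag{6}
$$

The *list* of a site outside the core contains the labels with positive peak. The list of a core site contains the labels that had positive allocation *before* phase $\tau$. Allocations are integers, so every list has at most $\operatorname{pk}(c,\kappa)$ labels. Call a site of layer $k$ *crowded* if its list has more than $K\omega_k$ labels, and replace the lists of crowded sites by empty lists.

Choose a uniform slot of the phase and a uniform request $x$ in that slot. The bundles of each selector have equal size and partition $X$. Hence the test, the indices $i_k$ and the coordinates $x_k$ are mutually independent, and the $i_k$ and $x_k$ are uniform. By regularity and Lemma 2(a), each intended site is uniform in its layer.

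At least one of the following events occurs:

- $\mathcal E_1$: the request leaves some layer $k$ by a link that is not a $j_k$-link.
- $\mathcal E_2$: one of its intended sites is crowded.
- $\mathcal E_3$: some cloud at its intended core site receives its first unit during phase $\tau$.
- $\mathcal E_4$: the test has an accepting path in the lists of its intended sites.

Indeed, if the first three events fail, the labels on the request's own route form an accepting path.

**Step 4.2:** We bound the four probabilities.

For $\mathcal E_1$, consider the requests of one slot that first deviate when leaving layer $k$. Each of them arrives at a site $(c_k\rho,\kappa_k^j)$ for some selector $j=(\rho,i)\ne j_k$ with $\rho\in R_k$. Their number is at most the sum of $\operatorname{pk}$ over these sites.

For fixed $j$, Lemma 2(b) shows that every such site equals $(c_k\rho,\kappa_k^j)$ for at least $M$ requests of the slot. The number of deviating requests is therefore at most
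$$
\frac1M\sum_{\text{requests}}\ \sum_{j=(\rho,i):\,\rho\in R_k}\operatorname{pk}(c_k\rho,\kappa_k^j).
$$
The inner sum has at most $q^3I$ terms. For a uniform site $(c_k,\kappa_k)$ and an independent uniform selector in that sum, the site $(c_k\rho,\kappa_k^j)$ is uniform in layer $k+1$. Thus the probability of a first deviation at layer $k$ is at most
$$
\frac{q^3I\,\omega_{k+1}\chi_{k+1}}M\le\frac{\chi_{k+1}}K.
$$

For $\mathcal E_2$, Markov's inequality shows that a uniform site of layer $k$ is crowded with probability at most $\chi_k/K$. Together with (6), this gives
$$
\Pr[\mathcal E_1]+\Pr[\mathcal E_2]\le2\,COST_\tau+\frac{2\,COST_{core}}K.\tag{7}
$$

For $\mathcal E_3$, the probability of a given core site equals the price of one core cloud. Each cloud receives its first unit only once. Summing over the phases,
$$
\sum_\tau\Pr[\mathcal E_3]\le COST_{core}.\tag{8}
$$

For $\mathcal E_4$, we replace the coordinates $y_k$ in (2), one at a time, by independent uniform elements of $Y$. To replace $y_k$, condition on the test and on all $x_{k'}$, $i_{k'}$ and $y_{k'}$ with $k'\ne k$. The addresses in layers $1,\dots,k$ now depend only on $x_k$. The addresses in later layers depend only on $y_k$.

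Let $A_{x_k}$ contain the labels of layer $k$ that end a partial accepting path from layer 1. Let $A'_{y_k}$ contain the labels of layer $k$ from which a path can continue through the lists of all later layers. Then $\mathcal E_4$ is the event $A_{x_k}\cap A'_{y_k}\ne\emptyset$. By Lemma 2(c), the replacement lowers its probability by at most $\eta$.

After all replacements, the addresses are independent of the test. Fixing them fixes $K$-bounded lists on $\mathcal T_{\tau,u_\tau}$. Let $\epsilon_\kappa$ be the function that Lemma 6 assigns to the core lists at address $\kappa$. Then
$$
\Pr[\mathcal E_4]\le(r-1)\eta+\mathbb E_{\kappa\in\Omega_r}\,\epsilon_\kappa(u_\tau).
$$
The core lists were determined before phase $\tau$, so the functions $\epsilon_\kappa$ are independent of $u_\tau$. Taking expectations over $u_1,\dots,u_D$,
$$
\mathbb E\Pr[\mathcal E_4]\le\tfrac18+\tfrac38=\tfrac12.\tag{9}
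$$

**Step 4.3:** In each phase the four probabilities sum to at least 1. Sum over the $D$ phases and use (7)–(9). Since $2D/K\le1$,
$$
\frac D2\le\mathbb E\Big[2\sum_\tau COST_\tau+\Big(\frac{2D}K+1\Big)COST_{core}\Big]\le2\,\mathbb E[\text{online cost}].
$$
Every deterministic algorithm therefore pays at least $D/4$ in expectation. By averaging, every randomized algorithm pays at least $D/4$ in expectation on some fixed workload. Lemma 3 gives the ratio $D/8$, and (3) gives the size bound.

For statement 1, take $m=2$ and the largest $L$ with $C(L+1)2^{L+3}\le\log_2n$. Then $L=O(\log\log n)$ and $\log D=\Omega(\log n/\log\log n)$.

For statement 2, take $L=(N-3)/2$ and the largest $m$ with $C(L+1)m^{L+3}\le\log_2n$. Then $\log D=\Omega((\log n)^{(L+1)/(L+3)})$, and $(L+1)/(L+3)=(N-1)/(N+3)$. This proves Theorem 1. □

### E. Generalization

**Corollary 1:** *Theorem 1 remains valid, possibly with a larger constant $C$, under each of the following changes:*

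1. *All zero prices are replaced by a sufficiently small positive number that depends on the network and the horizon.*
2. *Resources have arbitrary capacity limits of at least one unit.*
3. *Each online unit serves $D$ requests at once, while each offline unit serves one.*
4. *The algorithm sees the next $W$ slots exactly, and the horizon grows by $DW$ slots.*

*Proof:* The solution of Lemma 3 costs strictly less than 2 and uses at most one unit of each resource. The first two changes therefore keep $OPT\le2$, and neither helps the online algorithm.

For the third change, multiply $M$ by $D$. The number of requests that a unit can serve enters only the bound on $\mathcal E_1$, where the two factors cancel.

For the fourth change, begin every phase with $W$ empty slots. Allocations made before phase $\tau$ are then still independent of $u_\tau$. □

## IV. Online Algorithm for Two Tiers

### A. Divisible Allocations

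Buchbinder and Naor [7] consider a nonnegative linear cost in $s$ nonnegative variables, subject to covering inequalities with nonnegative coefficients that arrive online. Their algorithm only increases variables and maintains a feasible solution within a factor $O(\log s)$ of the optimum.

In a basic instance, lowering an allocation never helps. By the max-flow min-cut theorem, each workload imposes finitely many covering inequalities on at most $n^2$ allocations. Their algorithm is therefore $O(\log n)$-competitive for basic instances with divisible resources and any number of tiers. We may truncate its allocations at $n$, since no slot has more requests.

### B. Indivisible Allocations

**Theorem 2:** *For basic two-tier instances with indivisible resources, $n$ clouds and a known horizon $T$, there is a randomized $O(\log n\log^2(nT))$-competitive algorithm. Both clouds and links may have reconfiguration prices.*

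*Proof:* Buy one unit at an edge cloud when it first receives a request, as every solution must. Run the divisible algorithm, and let $x_i$ and $y_{ij}$ be its current allocations at core cloud $i$ and link $ij$. In each slot, take a fractional routing $(f_{ij})$ and set its entries below $1/(2n)$ to zero. Each request retains flow at least $1/2$.

Let $\alpha$ be an integer equal to a sufficiently large constant multiple of $\lceil\ln(nT)\rceil$. For each core cloud $i$, draw a Poisson process of rate $\alpha$ on $[0,n]$. Give each point independent uniform marks $\zeta_j\in[0,1]$, one for each edge cloud $j$.

A point at position $p$ *opens* once $p\le x_i$, and we then buy $\alpha$ units at $i$. In a given slot, an open point *accepts* $j$ if $\zeta_j<f_{ij}/x_i$. Send each request to an accepting point, buying one unit of the link if it has none. Nothing is ever released.

The number of points that accept a request is Poisson with mean $\alpha\sum_if_{ij}\ge\alpha/2$. The number of requests accepted by an open point is a sum of independent indicators with total mean at most 1. It exceeds $\alpha$ with probability at most $1/\alpha!$. The expected number of points is at most $\alpha n^2$, so the routing fails in some slot with probability at most
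$$
T\big(ne^{-\alpha/2}+\alpha n^2/\alpha!\big)\le1/n.
$$
In a failed slot, serve each request by private units on the cheapest link and core cloud pair of its edge cloud. These units are bought at most once per edge cloud and cost at most $n\cdot OPT$ in total. Their expected cost is at most $OPT$.

Now let $x_i$ and $y_{ij}$ denote the final divisible allocations. The open points at $i$ buy $\alpha^2x_i$ units in expectation. Apart from private units, link $ij$ is bought only if $y_{ij}\ge1/(2n)$ and some point at $i$ has $p\zeta_j\le y_{ij}$. This has probability at most
$$
\alpha\int_0^n\min\{1,y_{ij}/p\}\,dp\le\alpha y_{ij}\big(1+\ln(2n^2)\big).
$$
The expected cost is thus $O(\alpha^2)$ times the divisible cost, plus $O(OPT)$. □

## V. Related Work

*Divisible Resources:* Lin *et al.* [16] studied right-sizing of a data center with switching costs. Buchbinder *et al.* [6] introduced regularization for online covering with such costs, and Jiao *et al.* [15] applied it to multi-tier cloud networks. Bhattacharya *et al.* [5] obtained logarithmic ratios for changing covering and packing constraints, with a small violation of the packing constraints.

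*Indivisible Resources:* Albers and Quedenfeld [1] gave ratios linear in the number of server types for heterogeneous data centers. Online set cover [2] and online directed Steiner tree [9] have ratios polylogarithmic in the instance size, so neither can supply a larger lower bound. Chakrabarty *et al.* [8] proved label-cover hardness for offline single-pair network design in directed graphs. That result is computational and uses links with prescribed capacities.

The closest work is that of Hoppenworth *et al.* [14], to whom the use of a hidden low-degree polynomial for online network design lower bounds is due. They attribute the hardness of their problem to the combination of directed links, integrality and multiple source–sink pairs. Theorem 1 shows that simultaneous demand can take the place of multiple pairs. It concerns a different problem, and its bound exceeds $\exp(O(\sqrt{\log n}))$ from seven tiers on.

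Several tools come from probabilistically checkable proofs. Repeated degree reduction by substitution follows Dinur *et al.* [10]. Keeping weights on decoded polynomials to survive many compositions is in the spirit of the distributional soundness of Dinur, Harsha and Kindler [11]. Quotients are used to enforce a claimed value in [4]. Lemma 4 adapts the standard passage from low-degree testing to list decoding (see [3]) and relies on the test of Harsha *et al.* [13]. Congestion among single-sink demands also underlies the oblivious routing lower bound of Hajiaghayi *et al.* [12]. To our knowledge, the congestion switch and its use to run a proof system inside an uncapacitated single-commodity network are new.

## VI. Conclusion

With indivisible resources, multi-tier allocation admits no polylogarithmic competitive ratio, even with fixed prices, unlimited capacities and a polynomial horizon. On basic instances with polynomial horizon, two tiers admit a polylogarithmic ratio, three tiers do not, and $O(\log\log n)$ tiers force ratio $n^{\Omega(1/\log\log n)}$. We do not prove matching upper bounds. Whether basic instances force a ratio of $n^{\Omega(1)}$ remains open.

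## References

[1] S. Albers and J. Quedenfeld, "Algorithms for right-sizing heterogeneous data centers," in *Proc. ACM SPAA*, 2021.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM J. Comput.*, vol. 39, no. 2, 2009.

[3] S. Arora and M. Sudan, "Improved low-degree testing and its applications," *Combinatorica*, vol. 23, no. 3, 2003.

[4] E. Ben-Sasson, L. Goldberg, S. Kopparty, and S. Saraf, "DEEP-FRI: Sampling outside the box improves soundness," in *Proc. ITCS*, 2020.

[5] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *Proc. IEEE FOCS*, 2023.

[6] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. ACM-SIAM SODA*, 2014.

[7] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Math. Oper. Res.*, vol. 34, no. 2, 2009.

[8] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, "Approximability of capacitated network design," arXiv:1009.5734, 2010.

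[9] D. Chakrabarty, A. Ene, R. Krishnaswamy, and D. Panigrahi, "Online buy-at-bulk network design," *SIAM J. Comput.*, vol. 47, no. 4, 2018.

[10] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, "PCP characterizations of NP: Toward a polynomially-small error-probability," *Comput. Complexity*, vol. 20, no. 3, 2011.

[11] I. Dinur, P. Harsha, and G. Kindler, "Polynomially low error PCPs with polyloglog $n$ queries via modular composition," in *Proc. ACM STOC*, 2015.

[12] M. T. Hajiaghayi, R. D. Kleinberg, H. Räcke, and T. Leighton, "Oblivious routing on node-capacitated and directed graphs," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[13] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan, "An improved line-point low-degree test," in *Proc. IEEE FOCS*, 2024, arXiv:2311.12752.

[14] G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski, "Hardness of online directed Steiner network," arXiv:2609.22605, 2026.

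[15] L. Jiao, A. M. Tulino, J. Llorca, Y. Jin, and A. Sala, "Smoothed online resource allocation in multi-tier distributed cloud networks," *IEEE/ACM Trans. Netw.*, vol. 25, no. 4, 2017.

[16] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Trans. Netw.*, vol. 21, no. 5, 2013.
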